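# Optimal Stability of Manifold Neural Network Policies to Absolute Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold neural networks (MNNs) model resource allocation policies on very large wireless networks, with channel noise entering as a perturbation of the Laplace–Beltrami operator. Wang, Ruiz, Eisen and Ribeiro bounded the resulting error, after normalizing for width, by a quantity linear in the depth $L$ and in the number $N$ of eigenvalue groups. We determine the worst-case error under their hypotheses up to a universal constant. It does not depend on $N$, and it can tend to zero while the sum of the worst-case errors of the layers stays of order one. For filters that are constant on a guard band around each group, the optimal dependence on depth is $\sqrt L$ for nondecreasing activations such as the ReLU, and $L$ for the modulus. We construct matching examples in every dimension $d\ge2$.

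## 1. Introduction

A learned resource allocation policy is run on channel states that are measured imprecisely and that drift after training. Its usefulness therefore depends on how far its output moves when the network changes. For graph neural networks this question was studied in [4]. For very large networks, Wang, Ruiz, Eisen and Ribeiro [1] replace the graph by a manifold and the policy by an MNN.

Their main theorem concerns an MNN with $L$ layers and $F$ features. The filters are $B$-Lipschitz, and they vary by at most $\Delta=\pi\epsilon/(2\alpha-2\epsilon)$ on each of $N$ groups of eigenvalues separated by gaps larger than $\alpha$. For a perturbation of norm $\epsilon$, the theorem gives

$$
\|\phi(\mathbf H,\mathcal L,f)-\phi(\mathbf H,\mathcal L',f)\|\le LF^{L-1}\Big(\frac{\pi N}{\alpha-\epsilon}+B\Big)\epsilon\|f\|. \tag{1}
$$

The analyses in [2] and in the later journal paper [3] also add up errors over groups and then over layers. Sharper estimates for a single filter come from operator theory, which has been applied to graph neural networks in [5]. In particular, Aleksandrov and Peller [6, 7] show that a $B$-Lipschitz filter bounded by one changes by $O(B\epsilon\log(2+1/(B\epsilon)))$, with refinements for thin spectra in [8]. The best network bounds we know of multiply such an estimate by $LF^{L-1}$.

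We show that adding errors over layers is not optimal, and we find the optimal bound. Under the hypotheses of (1), we prove

$$
\|\phi(\mathbf H,\mathcal L,f)-\phi(\mathbf H,\mathcal L',f)\|\le CF^{L-1}\min\Big\{1,\ LB\epsilon\log\Big(2+\frac1{B\max\{\alpha,L\epsilon\}}\Big)\Big\}\|f\|, \tag{2}
$$

with a matching lower bound for all values of the parameters. We also treat every other value of $\Delta$. For filters that are constant near each group and nondecreasing activations, we replace the factor $LN$ in (1) by $\sqrt L$ and remove the term containing $B$.

For one layer, our upper bounds follow by standard arguments from [6, 7, 9]. The contribution is the analysis of depth. We align the two eigenbases by one operator shared by all layers, using the Fourier method of Bhatia, Davis and McIntosh [9]. We then control the remaining error by the signal energy that the network dissipates. An analogous mechanism produces square-root laws in lossy quantum metrology [11]. The property of nondecreasing activations that we use is firm nonexpansiveness, whose role in neural networks was developed in [12].

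Section 2 sets up the model. Section 3 states the upper bounds and Section 4 their optimality. Section 5 concludes, and the appendices contain the proofs.

## 2. Optimal Resource Allocation

In the model of [1], a large wireless network is a compact $d$-dimensional embedded manifold $\mathcal M$ without boundary. The transmitter states form a real signal $f\in L^2(\mathcal M)$. A policy maps $f$ to a power profile, and it is trained to maximize expected utility under a power budget. An $L^2$ bound on the change of this profile also bounds the change in total power, by the Cauchy–Schwarz inequality. Our results do not depend on how the policy is trained.

### 2.1 Resource allocation with manifold neural networks

Let $\mathcal L$ be the Laplace–Beltrami operator of $\mathcal M$, with eigenvalues $\lambda_j$ and real orthonormal eigenfunctions $\varphi_j$. The filter with response $h$ is

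$$
h(\mathcal L)f=\sum_jh(\lambda_j)\langle f,\varphi_j\rangle\varphi_j .
$$

An MNN with filter set $\mathbf H=\{h_l^{pq}\}$ and pointwise activations $\sigma_l$ computes

$$
f_l^p=\sigma_l\Big(\sum_{q=1}^{F_{l-1}}h_l^{pq}(\mathcal L)f_{l-1}^q\Big),\qquad 1\le p\le F_l,\quad 1\le l\le L.
$$

Here $F_0=F_L=1$ and $F_l=F$ otherwise. The input is $f_0^1=f$ and the output is $\phi(\mathbf H,\mathcal L,f)=f_L^1$.

## 3. Stability Analysis

**Definition 1 (Absolute perturbation).** An absolute perturbation of size $\epsilon$ is an operator $\mathcal L'=\mathcal L+A$, where $A$ is symmetric and $\|A\|\le\epsilon$.

The operator $\mathcal L'$ has a real orthonormal eigenbasis $\varphi_i'$, and each of its eigenvalues $\lambda_i'$ lies within $\epsilon$ of the spectrum of $\mathcal L$. For $f\ne0$ we measure stability by

$$
\mathcal E=\frac{\|\phi(\mathbf H,\mathcal L,f)-\phi(\mathbf H,\mathcal L',f)\|}{F^{L-1}\|f\|}.
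$$

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

### 3.1 Frequency difference threshold (FDT) filters

**Definition 2 (Separated spectrum [1]).** A partition of the spectrum of $\mathcal L$ into $N$ groups $\Lambda_k$ is $\alpha$-separated if eigenvalues in different groups differ by more than $\alpha$.

We allow $N=\infty$. This case occurs on the round sphere, where the gaps between distinct eigenvalues grow. We write $\Lambda_k^t$ for the closed $t$-neighborhood of $\Lambda_k$.

**Definition 3 (FDT filter [1]).** A filter is $\alpha$-FDT with tolerance $\Delta$ if $|h(x)-h(y)|\le\Delta$ whenever $x,y$ lie in the same $\Lambda_k$.

**Definition 4 (Guarded FDT filter).** A filter is guarded $\alpha$-FDT with tolerance $\delta$ if $|h(x)-h(y)|\le\delta$ whenever $x,y$ lie in the same $\Lambda_k^\epsilon$.

A guarded filter is FDT with $\Delta=\delta$. Conversely, a $B$-Lipschitz FDT filter is guarded with $\delta=\Delta+2B\epsilon$.

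### 3.2 Manifold neural network stability

We use the assumptions of [1], except that we allow $|h|=1$.

**Assumption 1.** Every response $h:\mathbb R\to[-1,1]$ is $B$-Lipschitz, where $B>0$.

**Assumption 2.** Every activation is $1$-Lipschitz and vanishes at $0$.

**Theorem 1 (MNN stability).** Let $0<\epsilon\le\alpha$, and let all filters be $\alpha$-FDT with tolerance $\Delta\ge0$. Under Assumptions 1 and 2, every absolute perturbation of size $\epsilon$ satisfies

$$
\mathcal E\le C\min\Big\{1,\ LB\epsilon\log\Big(2+\frac{\min\{1,\,L\Delta+\epsilon/\alpha\}}{LB\epsilon}\Big)\Big\}. \tag{3}
$$

*Proof.* See Appendix A. ∎

For the value of $\Delta$ in [1], the inner minimum is comparable to $\min\{1,L\epsilon/\alpha\}$, which gives (2). In general, (3) says that the normalized network is as stable as one filter, still bounded by one, with Lipschitz constant $LB$ and tolerance $L\Delta$. Two consequences show the gain over a layer-by-layer analysis.

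First, if $\Delta=0$ and $L\ge1/(B\alpha)$, then $\mathcal E\le CLB\epsilon$. By Theorem 3, a single layer can have error of order $B\epsilon\log(2+1/(B\alpha))$ when $\epsilon$ is small. Depth therefore removes the logarithm.

Second, every filter in Assumption 1 is FDT for the trivial partition with $\Delta=2$. With no spectral hypothesis at all, we obtain

$$
\mathcal E\le CLB\epsilon\log\big(2+1/(LB\epsilon)\big).
$$

Thus $\mathcal E\to0$ whenever $LB\epsilon\to0$, and by Theorem 3 this condition is also necessary in the worst case. Summing sharp one-layer bounds requires the stronger condition $LB\epsilon\log(2+1/(B\epsilon))\to0$.

For guarded filters, the gain can be a power of $L$, and it depends on the activation.

**Theorem 2 (Stability with guard bands).** Let $0<\epsilon\le\alpha$, and let all filters be guarded $\alpha$-FDT with tolerance $\delta\ge0$. Put $b=\min\{1,B\alpha\}$. Under Assumptions 1 and 2,

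$$
\mathcal E\le C\min\Big\{1,\ LB\epsilon\log\Big(1+\frac{\min\{1,\,L\delta+\epsilon/\alpha\}}{LB\epsilon}\Big)+\frac\epsilon\alpha\,\Gamma(Lb)\Big\}, \tag{4}
$$

where $\Gamma(t)=t$. If all activations are nondecreasing, (4) holds with $\Gamma(t)=\min\{t,\sqrt t\}$.

*Proof.* See Appendix A. ∎

The next bound has explicit constants. From now on, $\kappa=\sqrt L$ if all activations are nondecreasing, and $\kappa=L$ otherwise.

**Proposition 1.** Under the hypotheses of Theorem 1, with $\epsilon<\alpha$,

$$
\mathcal E\le\frac{\pi\kappa\epsilon}{\alpha-\epsilon}+L(\Delta+B\epsilon). \tag{5}
$$

For guarded filters, $\Delta+B\epsilon$ may be replaced by $\delta$. If $N=1$, the first term may be omitted.

*Proof.* See Appendix B. ∎

With the tolerance of [1], this replaces $N$ in (1) by at most $3/2$, and by $1/2$ when $N=1$. It is therefore strictly smaller than (1) for every $N$. For a ReLU network with $\delta=0$, it gives $\mathcal E\le\pi\sqrt L\,\epsilon/(\alpha-\epsilon)$.

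## 4. Worst-Case Examples

**Theorem 3 (Optimality).** Fix $d\ge2$, $L,F\ge1$, $B>0$, $0<\epsilon\le\alpha$ and $\Delta,\delta\ge0$. Consider (3), or either version of (4). There are a connected $d$-dimensional manifold, a perturbation, an MNN and a signal that satisfy the corresponding hypotheses and for which the reverse inequality holds with $c$ in place of $C$.

The activation is the modulus for (4) with $\Gamma(t)=t$, and the ReLU in the other two cases. If $L\Delta\ge\epsilon/\alpha$, as in [1], the example for (3) can be taken with $N=1$.

*Proof.* See Appendix C. ∎

Each term has its own example. The logarithm comes from a spectrum with many scales. The square root comes from a high-pass filter followed by a ReLU, on a manifold with one small, weakly connected region. The linear term in (4) comes from a filter and a modulus that act as two reflections, so that each layer rotates the signal a little further. Since $\mathcal E$ is normalized by $F^{L-1}$, this factor is also necessary.

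## 5. Conclusions

We have determined the worst-case stability of MNN policies to absolute perturbations, up to universal constants, in terms of depth, width, Lipschitz constant, spectral gap, tolerance and perturbation size. The bounds are uniform in the number of frequency groups. With guard bands, nondecreasing activations have a better worst-case dependence on depth than the modulus. The optimality statements range over all manifolds and partitions, so a particular network may be more stable.

## Appendix A. Proof of Theorems 1 and 2

We take $\|f\|=1$. Let $\Sigma$ be the union of the spectra of $\mathcal L$ and $\mathcal L'$. For bounded $g$, put

$$
\mathsf D(g)=\|g(\mathcal L')-g(\mathcal L)\|.
$$

This seminorm depends only on the values of $g$ on $\Sigma$, and $\mathsf D(g)\le2\sup_\Sigma|g|$.

We also write $\Psi(s,u)=s\log(1+u/s)$. This function is nondecreasing in both variables, homogeneous of degree one and concave in $u$. It satisfies

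$$
(\log2)\min\{s,u\}\le\Psi(s,u)\le u .
$$

### A.1 Propagation through the layers

For a response $h$, write $\bar h=\sqrt{1-h^2}$.

**Lemma 1.** Let Assumption 2 hold, and let all responses be bounded by one on $\Sigma$. Let $T$ be a real operator with $\|T-I\|\le\theta$. Suppose that each response $h$ admits operators $Y,R$ with

$$
h(\mathcal L')T-Th(\mathcal L)=\bar h(\mathcal L')Y+Y\bar h(\mathcal L)+R,\qquad\|Y\|\le\mu,\quad\|R\|\le\rho. \tag{6}
$$

Then $\mathcal E\le2\kappa\theta+2\sqrt L\,\mu+L\rho$.

*Proof.* Put $n_0=1$ and $n_l=F_0\cdots F_{l-1}$, and define

$$
x_l=f_l/n_l,\qquad y_l^p=\operatorname{avg}_q h_l^{pq}(\mathcal L)x_{l-1}^q .
$$

Then $x_l=\sigma_l(n_ly_l)/n_l$. The rescaled activation satisfies Assumption 2, and it is nondecreasing if $\sigma_l$ is. We use the norm $|x|^2=\operatorname{avg}_p\|x^p\|^2$. Jensen's inequality gives

$$
1=|x_0|\ge|y_1|\ge|x_1|\ge\dots\ge|y_L|\ge|x_L|.
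$$

The same holds for the perturbed features $x_l',y_l'$. In particular, $\mathcal E=|x_L'-x_L|\le2$ for every network.

Define nonnegative energy losses by $\xi_l^2=|x_{l-1}|^2-|y_l|^2$ and $\zeta_l^2=|y_l|^2-|x_l|^2$. They telescope:

$$
\sum_{l\le L}\xi_l^2+\sum_{l<L}\zeta_l^2+|y_L|^2=1. \tag{7}
$$

Let $S=T-I$, $z_l=x_l'-Tx_l$ and $w_l=y_l'-Ty_l$, with $T$ acting on each feature. Then

$$
|z_0|\le\theta,\qquad\mathcal E\le|y_L'-y_L|\le|w_L|+\theta|y_L|. \tag{8}
$$

*Filters.* By (6), with $h,Y,R$ depending on $(l,p,q)$,

$$
w_l^p=\operatorname{avg}_q\Big[\big(h(\mathcal L')z_{l-1}^q+\bar h(\mathcal L')Yx_{l-1}^q\big)+Y\bar h(\mathcal L)x_{l-1}^q+Rx_{l-1}^q\Big].
$$

Since $h^2+\bar h^2=1$, we have $\|h(\mathcal L')z+\bar h(\mathcal L')v\|^2\le\|z\|^2+\|v\|^2$ for all $z,v$. We also have

$$
\operatorname{avg}_{p,q}\|\bar h(\mathcal L)x_{l-1}^q\|^2=|x_{l-1}|^2-\operatorname{avg}_{p,q}\|h(\mathcal L)x_{l-1}^q\|^2\le\xi_l^2 .
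$$

The inequalities of Jensen and Minkowski now give

$$
|w_l|\le\sqrt{|z_{l-1}|^2+\mu^2}+\mu\xi_l+\rho. \tag{9}
$$

*Activations.* We have $z_l=(x_l'-x_l)-Sx_l$ and $y_l'-y_l=w_l+Sy_l$. Hence

$$
|z_l|\le|w_l|+2\theta. \tag{10}
$$

If the activation is nondecreasing, then $x_l'-x_l=M(y_l'-y_l)$ pointwise, for a function $0\le M\le1$. Therefore

$$
z_l=Mw_l-(1-M)Sy_l+S(y_l-x_l).
$$

The functions $x_l$ and $y_l-x_l$ have the same sign, so $|y_l-x_l|\le\zeta_l$. Since $M^2+(1-M)^2\le1$,

$$
|z_l|\le\sqrt{|w_l|^2+\theta^2}+\theta\zeta_l. \tag{11}
$$

*Summation.* We iterate using $\sqrt{(x+y)^2+z^2}\le\sqrt{x^2+z^2}+y$ for $x,y\ge0$. In general, (8), (9) and (10) give

$$
\mathcal E\le2L\theta+\sqrt L\mu+\mu\sum_l\xi_l+L\rho .
$$

For nondecreasing activations, (8), (9) and (11) give

$$
\mathcal E\le\sqrt{L\theta^2+L\mu^2}+\theta\Big(\sum_{l<L}\zeta_l+|y_L|\Big)+\mu\sum_l\xi_l+L\rho .
$$

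By (7) and Cauchy–Schwarz, both $\sum_l\xi_l$ and the sum in parentheses are at most $\sqrt L$. ∎

### A.2 Factorizing the filter error

For an operator $X$, write $X_{ij}=\langle X\varphi_j,\varphi_i'\rangle$. Suppose that $\chi(x)=\int\psi(t)e^{\mathrm itx}dt$ is real-valued, with $\psi\in L^1$. For any real sequences $a_i',a_j$,

$$
\big\|\big(\chi(a_i'-a_j)X_{ij}\big)_{ij}\big\|\le\|\psi\|_1\|X\|. \tag{12}
$$

Indeed, this operator is the integral against $\psi$ of $X$ multiplied on both sides by diagonal unitaries.

Fix an even real Schwartz function $\psi_0$ with integral one whose transform $\chi_0$ is supported in $[-1,1]$.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $K>0$. Suppose that each response is written as $h=\cos\Theta+r$, where

- $\Theta$ takes values in $[0,\pi]$;
- $|\Theta(x)-\Theta(y)|\le3$ whenever $|x-y|\le1/K$;
- $|r|\le2/L$ on $\Sigma$.

Then, with maxima taken over all filters,

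$$
\mathcal E\le C\big(\kappa K\epsilon+\sqrt L\max\mathsf D(\Theta)+L\max\mathsf D(r)\big).
$$

*Proof.* Let

$$
T=\int\psi_0(t)e^{\mathrm it\mathcal L'/K}e^{-\mathrm it\mathcal L/K}dt,\qquad\text{so that}\qquad T_{ij}=\chi_0\big((\lambda_i'-\lambda_j)/K\big)I_{ij},
$$

and call this operator $T^{(K)}$. We use $T=T^{(1/K)}$, whose entries are $\chi_0(K(\lambda_i'-\lambda_j))I_{ij}$. They are real, and they vanish when $|\lambda_i'-\lambda_j|>1/K$.

Duhamel's formula gives $\|e^{\mathrm itK\mathcal L'}e^{-\mathrm itK\mathcal L}-I\|\le|t|K\epsilon$, so $\|T-I\|\le CK\epsilon$. Applying (12) to $X=g(\mathcal L')-g(\mathcal L)$ gives, for every bounded $g$,

$$
\|g(\mathcal L')T-Tg(\mathcal L)\|\le C\,\mathsf D(g). \tag{13}
$$

Fix a real smooth compactly supported $\chi$ equal to $-\tan(x/2)/x$ on $[-3,3]$. Put $\Theta_i'=\Theta(\lambda_i')$ and $\Theta_j=\Theta(\lambda_j)$, and define

$$
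Y_{ij}=\chi(\Theta_i'-\Theta_j)\,(\Theta_i'-\Theta_j)\,T_{ij}.
$$

By (12) and (13), $\|Y\|\le C\,\mathsf D(\Theta)$. Whenever $T_{ij}\ne0$, we have $|\Theta_i'-\Theta_j|\le3$. The identity

$$
\cos x-\cos y=-(\sin x+\sin y)\tan\frac{x-y}2
$$

therefore yields

$$
(\cos\Theta)(\mathcal L')T-T(\cos\Theta)(\mathcal L)=(\sin\Theta)(\mathcal L')Y+Y(\sin\Theta)(\mathcal L).
$$

On $\Sigma$ we have $|\sin\Theta-\bar h|^2\le|\sin^2\Theta-\bar h^2|\le2|r|\le4/L$. Hence (6) holds with $\|R\|\le C\,\mathsf D(r)+4\|Y\|/\sqrt L$, and Lemma 1 applies. ∎

### A.3 Smoothing the phase

We use the operator Bernstein inequality [7]. It states that if $g$ is bounded and its Fourier transform is supported in $[-\nu,\nu]$, then

$$
\|g(X)-g(X')\|\le\nu\|g\|_\infty\|X-X'\|
$$

for all self-adjoint $X,X'$ with bounded difference. A standard consequence is

$$
\mathsf D(g)\le C\epsilon\sqrt{\|g\|_\infty\|g''\|_\infty} \tag{14}
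$$

for bounded $g\in C^2$ with bounded second derivative.

To derive (14), let $P_\tau$ be convolution with $\tau^{-1}\psi_0(\cdot/\tau)$. Since $\psi_0$ is even, $\|g-P_\tau g\|_\infty\le C\tau^2\|g''\|_\infty$. Apply the Bernstein inequality to each term of

$$
g=P_\tau g+\sum_{j\ge0}(P_{2^{-j-1}\tau}-P_{2^{-j}\tau})g .
$$

This gives $\mathsf D(g)\le C\epsilon(\|g\|_\infty/\tau+\tau\|g''\|_\infty)$, and we optimize over $\tau$.

Now fix a smooth probability density $\eta$ supported in $[-1,1]$. For a $K$-Lipschitz function $g:\mathbb R\to[-1,1]$, define

$$
\Theta_\tau=(\arccos g)*\tau^{-1}\eta(\cdot/\tau),\qquad g_\tau=\cos\Theta_\tau .
$$

**Lemma 3.** For $0<\tau\le\tau'$:

(a) $|\Theta_\tau(x)-\Theta_\tau(y)|\le3\sqrt{K|x-y|}$ and $\|g-g_\tau\|_\infty\le K\tau$.

(b) $\mathsf D(\Theta_\tau)\le C\epsilon\sqrt{K/\tau}$.

(c) $\mathsf D(g_\tau-g_{\tau'})\le CK\epsilon\log(2\tau'/\tau)$.

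(d) $\mathsf D(g-g_\tau)\le C\Psi(K\epsilon,K\tau)$.

(e) Every $K$-Lipschitz $r$ with $|r|\le m$ on $\Sigma$ satisfies $\mathsf D(r)\le C\Psi(K\epsilon,m)$.

Part (e) is the estimate of [6, 7], included for completeness.

*Proof.* (a) On $[0,\pi]$ we have $|\cos x-\cos y|\ge2|x-y|^2/\pi^2$. This gives the first bound for $\arccos g$, and averaging preserves it.

Fix $t$, and let $[p,p+v]$ be the range of $\arccos g$ on $[t-\tau,t+\tau]$. This range contains $\Theta_\tau(t)$. Hence $g_\tau(t)$ is a value of $g$ on that interval, which gives the second bound.

We also record derivative bounds. We have $v\le C\sqrt{K\tau}$ and $|\Theta_\tau^{(j)}(t)|\le Cv\tau^{-j}$ for $j=1,2$. Concavity of the sine gives

$$
v\sin\Theta_\tau(t)\le2\int_p^{p+v}\sin x\,dx\le4K\tau .
$$

Consequently,

$$
\|\Theta_\tau''\|_\infty\le C\sqrt{K\tau}/\tau^2,\qquad\|g_\tau''\|_\infty\le CK/\tau. \tag{15}
$$

(b) We have $\|\Theta_\tau-\Theta_{2\tau}\|_\infty\le C\sqrt{K\tau}$. By (14) and (15), $\mathsf D(\Theta_\tau-\Theta_{2\tau})\le C\epsilon\sqrt{K/\tau}$, and $\mathsf D(\Theta_{2^j\tau})\to0$ as $j\to\infty$. Sum the geometric series.

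(c) If $\tau'\le2\tau$, then (a), (14) and (15) give the bound $CK\epsilon$. In general, use at most $\log_2(2\tau'/\tau)$ such steps.

(d) If $\tau\le\epsilon$, use (a). Otherwise write $g-g_\tau=(g-g_\epsilon)+(g_\epsilon-g_\tau)$ and use (a) and (c).

(e) The case $m=0$ is trivial. Truncating $r$ and rescaling, we may assume that $m=1$ and $|r|\le1$ on $\mathbb R$. If $K\epsilon\ge1$, use $\mathsf D(r)\le2$. Otherwise apply (d) to $r$ with $\tau=1/K$, and note that $\mathsf D(r_\tau)\le CK\epsilon$ by (14) and (15). ∎

### A.4 Proof of Theorem 2

Put $s=LB\epsilon$ and $u=\min\{1,L\delta+\epsilon/\alpha\}$. Since $\mathcal E\le2$, it suffices to prove

$$
\mathcal E\le C\big(\Psi(s,u)+(\epsilon/\alpha)\Gamma(Lb)\big).
$$

*Step 1: a bound without the FDT property.* For each filter, apply Lemma 3 with $g=h$, $K=B$ and $\tau=1/(LB)$. Lemma 2 applies with $\Theta=\Theta_\tau$ and $r=h-g_\tau$. By parts (b) and (d), it gives $\mathcal E\le C(s+\Psi(s,1))$. Together with $\mathcal E\le2$, this yields

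$$
\mathcal E\le C\Psi(s,1). \tag{16}
$$

If $\epsilon>\alpha/8$ or $L\delta>1$, then $u\ge1/8$, and (16) suffices. If neither holds but $\delta>B\alpha$, then $u^2\ge L\delta\epsilon/\alpha\ge s$. In that case $1+1/s\le(1+u/s)^2$, and (16) again suffices. We may therefore assume

$$
\epsilon\le\alpha/8,\qquad\delta\le\min\{1/L,B\alpha\}.
$$

*Step 2: flattening.* For each filter $h$, let $c_k$ be the midpoint between its infimum and supremum on $\Lambda_k^\epsilon$. For $x\in\Lambda_k$ and $y\in\Lambda_j$ with $j\ne k$,

$$
|c_k-c_j|\le\min\{2,\ B|x-y|+\delta\}\le(2b/\alpha)|x-y|.
$$

Moving $x$ and $y$ by at most $\alpha/4$ each reduces their distance by at most half. Hence the function equal to $c_k$ on each $\Lambda_k^{\alpha/4}$ is $K$-Lipschitz, where $K=4b/\alpha\le4B$. Extend it to a $K$-Lipschitz function $g:\mathbb R\to[-1,1]$.

The difference $h-g$ is $5B$-Lipschitz and is bounded by $\delta/2$ on $\Sigma$. By Lemma 3(e),

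$$
L\,\mathsf D(h-g)\le C\Psi(s,L\delta)\le C\Psi(s,u). \tag{17}
$$

*Step 3: choice of scale.* Let $\tau_0=\alpha/8$ and $\tau=\max\{\tau_0,1/(LK)\}$. Since $\epsilon\le\alpha/8$, we have $g_{\tau_0}=g$ on $\Sigma$. Take $\Theta=\Theta_\tau$. On $\Sigma$, the remainder is

$$
r=h-g_\tau=(h-g)+(g_{\tau_0}-g_\tau).
$$

The last term vanishes if $\tau=\tau_0$, and otherwise it is bounded on $\Sigma$ by $K\tau=1/L$. Thus $|r|\le2/L$ on $\Sigma$, and Lemma 2 applies.

If $Lb\ge2$, then $\tau=\tau_0$. Lemma 3(b) and (17) give

$$
\mathcal E\le C\big((\kappa b+\sqrt{Lb})\,\epsilon/\alpha+\Psi(s,u)\big).
$$

For both choices of $\Gamma$, we have $\kappa b+\sqrt{Lb}\le2\Gamma(Lb)$, as required.

If $Lb<2$, then $\tau=1/(LK)$ and $2\tau/\tau_0=4/(Lb)>2$. Lemma 3(b), Lemma 3(c) and (17) give

$$
\mathcal E\le C\Big(\frac{Lb\epsilon}\alpha\log\frac4{Lb}+\Psi(s,u)\Big).
$$

Since $4/t\le(1+1/t)^2$, the first term is at most $2\Psi(Lb\epsilon/\alpha,\epsilon/\alpha)\le2\Psi(s,u)$. ∎

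### A.5 Proof of Theorem 1

Apply Theorem 2 with $\delta=\Delta+2B\epsilon$. With $u_\Delta=\min\{1,L\Delta+\epsilon/\alpha\}$, we have $u\le u_\Delta+2s$ and $Lb\epsilon/\alpha\le s$. Therefore

$$
\Psi(s,u)+Lb\epsilon/\alpha\le s\log(3+u_\Delta/s)+s\le Cs\log(2+u_\Delta/s).\qquad∎
$$

## Appendix B. Proof of Proposition 1

We use the following theorem of Sz.-Nagy, stated in [10, Theorem 3.1]. Among all $\psi\in L^1$ whose transform $\chi$ equals $1/x$ for $|x|\ge w$, the infimum of $\|\psi\|_1$ is $\pi/(2w)$. Replacing $\psi(t)$ by $(\psi(t)+\overline{\psi(-t)})/2$, we may take $\chi$ real.

If $N\ge2$ and $\epsilon>\alpha/2$, the claimed bound exceeds $2$ and there is nothing to prove. In the remaining cases, the sets $\Lambda_k^\epsilon$ are disjoint.

For each filter $h$, let $g$ be constant on each $\Lambda_k^\epsilon$, equal to the midpoint between the infimum and supremum of $h$ on $\Lambda_k$. Then $|h-g|\le\Delta/2$ on the spectrum of $\mathcal L$, and $|h-g|\le\Delta/2+B\epsilon$ on that of $\mathcal L'$.

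The normalized layers of Lemma 1 are nonexpansive and fix zero. Replacing the filters one layer at a time therefore changes the two normalized outputs by a total of at most $L(\Delta+B\epsilon)$. For guarded filters, take the midpoints over $\Lambda_k^\epsilon$ instead, which gives $L\delta$.

If $N=1$, the new filters are constant and the two new outputs coincide. Otherwise take $w=\alpha-\epsilon$ and define

$$
T_{ij}=I_{ij}-\chi(\lambda_i'-\lambda_j)A_{ij}.
$$

By (12), $\|T-I\|\le\epsilon\|\psi\|_1$. Since $A_{ij}=(\lambda_i'-\lambda_j)I_{ij}$, the entry $T_{ij}$ vanishes unless $\lambda_i'$ and $\lambda_j$ lie in the same $\Lambda_k^\epsilon$. Hence $g(\mathcal L')T=Tg(\mathcal L)$ for every new filter.

Lemma 1, with $\mu=\rho=0$, bounds the error of the new network by $2\kappa\epsilon\|\psi\|_1$. Taking the infimum over $\psi$ proves (5). ∎

## Appendix C. Proof of Theorem 3

The ReLU and the modulus are positively homogeneous. If all filters are equal, the output at width $F$ is thus $F^{L-1}$ times the output at width one. We may therefore take $F=1$. We construct examples with matrices and coordinatewise activations, and transfer them to manifolds.

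### C.1 From matrices to manifolds

Realizing graph spectra on manifolds goes back to Colin de Verdière [13]. We prove the elementary version that we need.

**Lemma 4.** Let $Q$ be a positive semidefinite $n\times n$ matrix, $n\ge2$, with one-dimensional kernel. Suppose that $Q$ is diagonal, or that $n=2$ and the kernel contains a vector with positive entries. Fix $d\ge2$ and $z>0$. There are smooth metrics on the $d$-torus, with Laplace–Beltrami operators $\mathcal L_\nu$, and linear isometries $V_\nu:\mathbb R^n\to L^2$ commuting with the ReLU and the modulus, such that

$$
\|(\mathcal L_\nu+z)^{-1}-V_\nu(Q+z)^{-1}V_\nu^*\|\to0. \tag{18}
$$

*Proof.* Place masses $m_k>0$ at consecutive points $t_1,\dots,t_n$ of a circle. Let the arc from $t_{k-1}$ to $t_k$ have length $1/c_k$, with $t_0=t_n$. For a continuous function $v$, put $\hat v_k=\sqrt{m_k}\,v(t_k)$. Define a symmetric matrix $Q_0$ by

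$$
\langle Q_0\hat v,\hat v\rangle=\sum_kc_k\big(v(t_k)-v(t_{k-1})\big)^2 .
$$

Every $2\times2$ matrix of the second type has this form. The matrix $\operatorname{diag}(0,q_2,\dots,q_n)$ is a limit of such matrices: take $m_k=\varsigma^k$, $c_1=\varsigma^{n+1}$ and $c_k=q_k\varsigma^k$ for $k\ge2$, and let $\varsigma\to0$. It therefore suffices to treat $Q=Q_0$.

Partition the circle into arcs $I_k$ with $t_k$ in the interior of $I_k$. Choose smooth positive densities $\rho_\nu$ that have mass $m_k$ on $I_k$ and converge weakly to the point masses. Let

$$
V_\nu x=\sum_kx_km_k^{-1/2}\mathbf 1_{I_k}.
$$

This is an isometry into $L^2(\rho_\nu)$, and it commutes with both activations. For every continuous $v$, we have $\|v-V_\nu\hat v\|_{L^2(\rho_\nu)}\to0$.

We first prove (18) for the operator $-\rho_\nu^{-1}\partial_t^2$. Take any $g_\nu$ in the unit ball of $L^2(\rho_\nu)$, and let $u_\nu$ solve

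$$
\int u_\nu'v'+z\int u_\nu v\rho_\nu=\int g_\nu v\rho_\nu\qquad\text{for all }v\in H^1 .
$$

Testing with $v=u_\nu$ bounds $\int (u_\nu')^2$ and $\int u_\nu^2\rho_\nu$. As the total mass is fixed, $u_\nu$ is bounded in $H^1$.

Every subsequence thus has a further subsequence along which $u_\nu\to u_\infty$ weakly in $H^1$ and uniformly, and $V_\nu^*g_\nu\to y$. In the limit,

$$
\int u_\infty'v'+z\langle\hat u_\infty,\hat v\rangle=\langle y,\hat v\rangle .
$$

Taking $v$ linear between the points $t_k$ gives $(Q+z)\hat u_\infty=y$. Hence $\|u_\nu-V_\nu(Q+z)^{-1}V_\nu^*g_\nu\|\to0$. Since the $g_\nu$ were arbitrary, the convergence holds in operator norm.

Finally, on the product of the circle with $\mathbb R^{d-1}/2\pi\mathbb Z^{d-1}$, use the metric

$$
\rho_\nu\,dt^2+r_\nu^2\rho_\nu^{1/(d-1)}|dy|^2 .
$$

Its volume element is a constant multiple of $\rho_\nu\,dt\,dy$. On functions of $t$ alone, its Laplace–Beltrami operator is $-\rho_\nu^{-1}\partial_t^2$. On their orthogonal complement, it is at least $r_\nu^{-2}(\max\rho_\nu)^{-1/(d-1)}$. Choose $r_\nu$ so that this tends to infinity, and rescale $V_\nu$ by the volume constant. ∎

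By Nash's theorem, these tori embed isometrically in Euclidean space.

Let $Q'$ be symmetric with $\|Q'-Q\|\le\epsilon$. Take $z=2\epsilon$ and $\mathcal L_\nu'=\mathcal L_\nu+V_\nu(Q'-Q)V_\nu^*$. A Neumann series gives (18) for $\mathcal L_\nu'$ and $Q'$ as well. If $h$ is continuous and constant near $+\infty$, approximation by polynomials in the resolvent gives

$$
\|h(\mathcal L_\nu)V_\nu-V_\nu h(Q)\|\to0,\qquad\|h(\mathcal L_\nu')V_\nu-V_\nu h(Q')\|\to0 .
$$

The error of the MNN on input $V_\nu x$ therefore converges to the error of the matrix network on input $x$.

By (18), the first $n$ eigenvalues of $\mathcal L_\nu$ converge to those of $Q$, and the rest tend to infinity. Suppose that the eigenvalues of $Q$ are more than $\alpha$ apart, and that $h$ is constant within $2\epsilon$ of each of them. Group the first $n$ eigenvalues of $\mathcal L_\nu$ singly and the rest together. For large $\nu$, the filter $h$ is then guarded $\alpha$-FDT with tolerance zero.

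Below, $s=LB\epsilon$ and $u=\min\{1,L\delta+\epsilon/\alpha\}$, and each example uses the same filter in every layer.

### C.2 The logarithmic term

We show that $\mathcal E\ge c\Psi(s,u)$ is possible with either activation. The example in [8] gives the square root of a logarithm, which is not enough here. We use instead the classical unboundedness of dyadic martingale transforms on $L^\infty$.

*The matrices.* Let $J\ge1$ and $a\ge12\epsilon$, and put $\ell_j=9^{j-1}a$, so that $\sum_{i<j}\ell_i\le\ell_j/8$. On functions of $\omega\in\{\pm1\}^J$, let $Z_j$ multiply by $\omega_j$ and let $X_j$ flip the $j$th coordinate. Let $e$ be the positive constant unit vector. Define

$$
Q=\sum_j\ell_j(I+Z_j),\qquad G=\sum_j(-1)^j\ell_jZ_j,\qquad D_j=(-1)^jX_j\prod_{i<j}\frac{I+X_i}2 .
$$

Then $\|D_j\|=1$ and $(-1)^jD_je=e$.

Consider a joint eigenvector of the $X_j$ whose first eigenvalue $-1$ occurs at index $k$. On it, $\sum_jD_j$ acts by $\sum_{j<k}(-1)^j-(-1)^k$. If there is no such index, it acts by $\sum_j(-1)^j$. Thus $\|\sum_jD_j\|\le2$.

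The matrix $D_j$ connects only points $\omega,\omega'$ whose last differing coordinate is $j$. For such points, the diagonal entries of $Q$ and $G$ satisfy

$$
|Q_\omega-Q_{\omega'}|\ge\tfrac74\ell_j,\qquad|G_\omega-G_{\omega'}|\le\tfrac94\ell_j. \tag{19}
$$

Entrywise division gives a skew-symmetric $W_j$, with the same support as $D_j$, such that $[W_j,Q]=D_j$. It anticommutes with $Z_j$ and commutes with $Z_i$ for $i>j$. Hence

$$
D_j=2\ell_jW_jZ_j+\sum_{i<j}\ell_i[W_j,Z_i],
$$

which implies $\|W_j\|\le1/\ell_j$. It follows that

$$
\big\|[W_j,G]-(-1)^jD_j\big\|\le4\|W_j\|\sum_{i<j}\ell_i\le\tfrac12 .
$$

For $W=\frac\epsilon2\sum_jW_j$, we obtain

$$
\|[W,Q]\|\le\epsilon,\qquad\|W\|\le\tfrac1{12},\qquad\|[W,G]\|\le\tfrac34\epsilon J,\qquad\langle[W,G]e,e\rangle\ge\tfrac14\epsilon J .
$$

Let $Q'=\exp(W)Q\exp(-W)$ and $G'=\exp(W)G\exp(-W)$. We use the formula

$$
\exp(W)X\exp(-W)-X=\int_0^1\exp(tW)[W,X]\exp(-tW)\,dt
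$$

and the bound $\|\exp(-tW)e-e\|\le1/12$ for $0\le t\le1$. They give

$$
\|Q'-Q\|\le\epsilon,\qquad\|G'-G\|\le\tfrac34\epsilon J,\qquad\langle(G'-G)e,e\rangle\ge\tfrac18\epsilon J. \tag{20}
$$

*The network.* Put $m=Ba9^J/24$ and assume $Lm\le1/48$. Set $h=1-m+BG_\omega/3$ on $[Q_\omega-a/2,Q_\omega+a/2]$. Interpolate linearly between these intervals and extend by constants. By (19), $h$ is $B$-Lipschitz, and its values lie in $[1-2m,1]$. Also

$$
E:=h(Q')-h(Q)=\tfrac B3(G'-G).
$$

On input $e$, the unperturbed features are $x_l=h(Q)^le\ge0$, and $\|x_l-e\|\le2Lm$. The differences $v_l=x_l'-x_l$ satisfy $\|v_l\|\le L\|E\|$.

Both activations satisfy $\sigma(t)\ge t$, so $v_l\ge h(Q')v_{l-1}+Ex_{l-1}$ entrywise. Using $\|h(Q')-I\|\le2m$ and (20),

$$
\langle v_l-v_{l-1},e\rangle\ge\langle Ee,e\rangle-4Lm\|E\|\ge B\epsilon J\big(\tfrac1{24}-Lm\big)\ge\frac{B\epsilon J}{48}.
$$

Summing over the layers gives $\mathcal E\ge sJ/48$.

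*The parameters.* Let $u_*=\max\{\epsilon/\alpha,\min\{1,L\delta\}\}$, so that $u_*\ge u/2$. Suppose first that $u_*\ge216s$, and take $J=\lfloor\log_9(u_*/(24s))\rfloor$.

- If $u_*=\min\{1,L\delta\}$, take $a=12\epsilon$. Then $Lm\le u_*/48$ and $2m\le\delta$. The filter is guarded with tolerance $\delta$ for the partition with $N=1$.
- Otherwise $u_*=\epsilon/\alpha$, and we take $a=12\alpha$. Then $Lm\le1/48$, and Section C.1 gives tolerance zero.

In both cases $\mathcal E\ge sJ/48\ge c\Psi(s,u)$.

If $u_*<216s$, use the same construction with the smaller Lipschitz constant $u_*/(216L\epsilon)$ and $J=1$. This gives $\mathcal E\ge cu\ge c\Psi(s,u)$.

### C.3 The square-root term for the ReLU

If $Lb<1$, then $(\epsilon/\alpha)\Gamma(Lb)=s\le u$, so this term is already covered by Section C.2. Assume $Lb\ge1$.

Let $n_\gamma=(\sin\gamma,\cos\gamma)^\top$ and $Q_\gamma=5\alpha(I-n_\gamma n_\gamma^\top)$. Let $h$ equal $1-b$ up to $2\alpha$, equal $1$ from $3\alpha$ on, and be linear in between. This response is $B$-Lipschitz, and $h(Q_\gamma)=I-bn_\gamma n_\gamma^\top$. For $0<\gamma<\pi/2$, the ReLU network maps $(1,0)$ to $((1-b\sin^2\gamma)^L,0)$.

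Take

$$
\gamma=\frac1{4\sqrt{Lb}},\qquad t=\min\Big\{\gamma,\frac\epsilon{5\alpha}\Big\},\qquad Q=Q_\gamma,\qquad Q'=Q_{\gamma+t}.
$$

Then $\|Q'-Q\|=5\alpha\sin t\le\epsilon$. For $x\in[\gamma,2\gamma]$,

$$
-\frac d{dx}(1-b\sin^2x)^L=Lb\sin(2x)(1-b\sin^2x)^{L-1}\ge\tfrac34Lb\gamma .
$$

Hence $\mathcal E\ge\frac3{16}\sqrt{Lb}\,t\ge c\min\{1,\sqrt{Lb}\,\epsilon/\alpha\}$.

### C.4 The linear term for the modulus

Let $a=4\alpha+2/B\le6\alpha/b$ and $Q=\operatorname{diag}(0,a)$. Let $h$ equal $1$ up to $2\alpha$, equal $-1$ from $a-2\alpha$ on, and be linear in between. This response is $B$-Lipschitz.

Put $t=\min\{\epsilon/a,1/(2L)\}$. Let $Q'$ be the rotation of $Q$ whose kernel contains $(\cos t,-\sin t)$. Then $\|Q'-Q\|=a\sin t\le\epsilon$.

The unperturbed network fixes $(1,0)$. The perturbed filter is a reflection that sends polar angle $x$ to $-x-2t$. The modulus then sends this angle to $x+2t$, provided $0\le x+2t\le\pi/2$. The output has polar angle $2Lt\le1$, so

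$$
\mathcal E=2\sin(Lt)\ge c\min\{1,Lb\epsilon/\alpha\}.
$$

### C.5 Completion of the proof

For each version of (4), take the example with the larger error among Section C.2 and the relevant one of Sections C.3 and C.4. Transfer it to a torus by Section C.1.

For (3), Section C.2 with $\delta=\Delta$ gives a ReLU network with $\mathcal E\ge c\Psi(s,u_\Delta)$. It has $N=1$ whenever $L\Delta\ge\epsilon/\alpha$.

For a second example, take any manifold, a positive constant signal and $A=-\epsilon I$. Let $h(t)=1$ for $t\ge0$ and $h(t)=\max\{0,1+Bt\}$ for $t<0$. This filter is FDT with $N=1$ and tolerance zero, and the ReLU network has

$$
\mathcal E=1-\max\{0,1-B\epsilon\}^L\ge1-\exp(-s)\ge\tfrac12\min\{1,s\}.
$$

Since

$$
\min\{1,s\log(2+u_\Delta/s)\}\le\min\{1,s\}+\Psi(s,u_\Delta),
$$

one of these two examples attains (3) up to a universal constant.

Finally, multiplying the responses by a number slightly below one enforces the strict inequality $|h|<1$ used in [1], and changes the errors arbitrarily little. ∎

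## References

[1] Z. Wang, L. Ruiz, M. Eisen and A. Ribeiro, "Stable and transferable wireless resource allocation policies via manifold neural networks," arXiv:2110.04706, 2021.

[2] Z. Wang, L. Ruiz and A. Ribeiro, "Stability of neural networks on Riemannian manifolds," arXiv:2103.02663, 2021.

[3] Z. Wang, L. Ruiz and A. Ribeiro, "Stability to deformations of manifold filters and manifold neural networks," *IEEE Trans. Signal Process.*, 2024; arXiv:2106.03725.

[4] F. Gama, J. Bruna and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, pp. 5680–5695, 2020.

[5] S. Maskey, R. Levie and G. Kutyniok, "Transferability of graph neural networks: an extended graphon approach," arXiv:2109.10096, 2021.

[6] A. B. Aleksandrov and V. V. Peller, "Operator Hölder–Zygmund functions," *Adv. Math.*, vol. 224, 2010; arXiv:0907.3049.

[7] A. B. Aleksandrov and V. V. Peller, "Functions of perturbed unbounded self-adjoint operators. Operator Bernstein type inequalities," *Indiana Univ. Math. J.*, vol. 59, 2010; arXiv:1003.3982.

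[8] A. B. Aleksandrov and V. V. Peller, "Estimates of operator moduli of continuity," *J. Funct. Anal.*, vol. 261, 2011; arXiv:1104.3553.

[9] R. Bhatia, C. Davis and A. McIntosh, "Perturbation of spectral subspaces and solution of linear operator equations," *Linear Algebra Appl.*, vol. 52/53, pp. 45–67, 1983.

[10] A. Seelmann, "Notes on the sin 2Θ theorem," *Integral Equations Operator Theory*, vol. 79, pp. 579–597, 2014; arXiv:1310.2036.

[11] R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă, "The elusive Heisenberg limit in quantum-enhanced metrology," *Nature Communications*, vol. 3, 1063, 2012.

[12] P. L. Combettes and J.-C. Pesquet, "Deep neural network structures solving variational inequalities," *Set-Valued Var. Anal.*, vol. 28, pp. 491–518, 2020.

[13] Y. Colin de Verdière, "Construction de laplaciens dont une partie finie du spectre est donnée," *Ann. Sci. École Norm. Sup.*, vol. 20, pp. 599–615, 1987.
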